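\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Schr\"odinger's problem in space-time domains:\\
entrance laws, exit laws and cohomology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We solve Schr\"odinger's interpolation problem for diffusions that are born and die, at random times, on the boundary of a given space-time domain $D$. The domain is bounded, connected and Lipschitz, and almost all of its boundary consists of smooth moving walls and flat horizontal faces. The potential is smooth, and the entrance and exit laws have densities. Two such laws belong to a Bernstein diffusion filling $D$ if and only if they are mutually singular and satisfy a strict causality inequality. The solutions are then in one-to-one correspondence with $H^1(D,\R)$. When causal laws overlap, a regularized problem turns their common mass into paths of vanishing size, and the rest converges to a diffusion determined by their difference. We also find the domains of this class in which Jamison's uniqueness theorem for Markovian Bernstein processes remains true.

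\vspace{2mm}
\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60J60; secondary 49Q22; 35K20; 60J50; 93E20.
\end{abstract}

\section{Introduction}

In 1931--32 Schr\"odinger \cite{Sch} asked for the most probable evolution of a cloud of Brownian particles whose distribution has been observed at two instants. He reduced the question to finding two positive solutions of adjoint heat equations, whose product is the density of the cloud. Bernstein \cite{Ber} isolated the time-symmetric Markov property of the resulting processes. The work of Fortet \cite{For}, Beurling \cite{Beu} and Jamison \cite{Jam} gave a complete answer: any two probability densities can be prescribed, and exactly one Markov process with Brownian bridges joins them. This theorem underlies the Euclidean quantum mechanics of Zambrini \cite{Zam86,Zam15} and the entropic approach to optimal transport (see L\'eonard \cite{Leo}).

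Cruzeiro, Oliveira and Zambrini \cite{COZ} proposed to let the process live in a space-time domain, between a backward stopping time $\tau^*$ and a forward stopping time $\tau$. They start from two boundary costs and obtain two drifts from adjoint control problems. They do not treat Schr\"odinger's own question, in which the laws of the two endpoints are the data. Versions of that question with a random final time have been studied by Chen, Georgiou and Pavon \cite{CGP}, Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG}, Acciaio and \c{C}etin \cite{AC}, and Dweik, Ghoussoub, Kim and Palmer \cite{DGKP}. In these four works every particle is present from the start.

Our aim is to answer the question when both ends are random. The domain $D$ is given. It is bounded, connected and Lipschitz, and almost every boundary point lies on a smooth moving wall or on a flat horizontal face. The potential is smooth. The entrance law $\mu$ and the exit law $\nu$ have densities on $\partial D$, on which we impose no boundedness, continuity or entropy condition. We look for the Bernstein diffusions that visit every part of $D$. The answer differs from the classical one in three ways.

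First, a solution exists if and only if $\mu$ and $\nu$ are mutually singular and strictly more mass leaves than enters each proper ``future set'' of $D$. In particular, no part of a wall can serve both as an entrance and as an exit. The criterion involves neither the potential nor the diffusion constant. Second, the solution need not be unique: there is exactly one for each class in $H^1(D,\R)$. A Bernstein diffusion is thus determined, like a harmonic vector field, by its boundary flux and its periods. In some planar domains a whole line of Markov processes share the same Brownian bridges and the same two laws. Third, if causal laws overlap and very short excursions are discounted, the problem becomes solvable. As the discount is removed, the common mass $\mu\wedge\nu$ disappears into infinitesimal paths and only $\mu-\nu$ is seen inside $D$.

Several tools are borrowed. The causality inequality is a geometric relative of the zero-pattern conditions of matrix scaling (see Rothblum and Schneider \cite{RS}). Our approximate solutions come from a truncated monotone iteration in the manner of Fortet (see L\'eonard \cite{LeoF}), and Schr\"odinger potentials were treated by convergence in measure by Nutz and Wiesel \cite{NW}. The boundary analysis uses Martin's quotients of Green functions (see Doob \cite{Doob}). Weighting Brownian motion by a closed form is familiar in Aubry--Mather theory (Anantharaman \cite{Ana}), and multivalued phases are familiar in stochastic mechanics (Wallstrom \cite{Wal}). That Jamison's product form needs some irreducibility is discussed by L\'eonard, R{\oe}lly and Zambrini \cite{LRZ}.

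Section 2 defines the processes and states the main theorem. Section 3 studies the causal order of $D$ and the Brownian excursions in $D$. Section 4 gives a product representation of the diffusions and the two necessary conditions. Uniqueness is proved in Section 5. Section 6 proves existence and describes the fate of the common mass. Section 7 identifies the solutions that have Brownian bridges, and Section 8 gives examples.

\section{Bernstein diffusions on random time intervals}

Points of $\R\times\R^n$ are written $z=(t,x)$, and $t(z)$ is the time of $z$. The operators $\nabla$ and $\Delta$ act on $x$. We fix $\hbar>0$ and a smooth potential $V(t,x)$.

Let $D\subset\R\times\R^n$ be open. A point $e\in\partial D$ is a \emph{floor} point if $D$ coincides near $e$ with $\{t>t(e)\}$, and a \emph{ceiling} point if it coincides with $\{t<t(e)\}$. It is a \emph{wall} point if, after an orthogonal change of the space variables $x=(x',x_n)$, $D$ coincides near $e$ with $\{x_n>\varphi(t,x')\}$ for a smooth $\varphi$. The following assumption is in force throughout.

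\begin{assumption}\label{A}
$D$ is bounded, connected and has Lipschitz boundary. For the surface measure $\sigma$, almost every point of $\partial D$ is a wall, floor or ceiling point.
\end{assumption}

This covers cylinders over smooth domains, Lipschitz polyhedra, and smooth domains on whose boundary $t$ has finitely many critical points. The time sections of $D$ may split and merge. We write $\Gamma^*$ for the set of wall and floor points, and $\Gamma$ for the set of wall and ceiling points.

Let $\Omega$ be the set of continuous paths $Z:[\tau^*,\tau]\to\R^n$, $\tau^*<\tau$, such that $\bar Z_t=(t,Z_t)$ lies in $D$ for $\tau^*<t<\tau$ and the endpoints
\[
\xi^*=\bar Z_{\tau^*},\qquad \xi=\bar Z_\tau
\]
lie on $\partial D$. Their laws are the \emph{entrance} and \emph{exit} laws. The increasing filtration ${\cal P}_t$ and the decreasing filtration ${\cal F}_t$ are generated by the positions before and after $t$, a cemetery state being used outside $(\tau^*,\tau)$. For $s\le u$ we put $\Omega_{s,u}=\{\tau^*<s,\ u<\tau\}$.

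For a smooth $B:D\to\R^n$, let $P_z$ be the law of the solution of
\begin{equation}\label{sde}
dZ_t=B(t,Z_t)\,dt+\hbar^{1/2}dW_t
\end{equation}
started at $z\in D$ and run until it has left every compact subset of $D$.

\begin{defi}\label{def}
A probability $P$ on $\Omega$ is a Bernstein diffusion in $D$ if there is a smooth $B:D\to\R^n$ such that
\begin{itemize}
\item[(a)] for every $s$, on $\Omega_{s,s}$, the conditional law of $(Z_t)_{s\le t<\tau}$ given ${\cal P}_s$ is $P_{\bar Z_s}$;
\item[(b)] $\partial_iB_j=\partial_jB_i$ and $\partial_tB+(B\cdot\nabla)B+\frac\hbar2\Delta B=\nabla V$;
\item[(c)] every nonempty open subset of $D$ is visited with positive probability.
\end{itemize}
\end{defi}

Condition (b) is the dynamical law of the optimal drifts in \cite[Section 5]{COZ}. It says exactly that the Poincar\'e--Cartan form (cf.\ \cite{Zam15})
\[
\omega=B\cdot dx-\Big(\frac12|B|^2+\frac\hbar2\nabla\cdot B-V\Big)dt
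\]
is closed. By (a) and (c), $P$ determines $B$. We call $[\omega]\in H^1(D,\R)$ the \emph{class} of $P$.

A \emph{causal curve} is a continuous curve $t\mapsto(t,x_t)$, on a nontrivial compact interval, which lies in $D$ except possibly at its ends. We write $z\prec w$ if a causal curve goes from $z$ to $w$. An open set $O\subset D$ is a \emph{future set} if $z\in O$, $w\in D$ and $z\prec w$ imply $w\in O$. It is \emph{proper} if $O\ne\emptyset$ and $O\neq D$. Past sets are defined symmetrically.

\begin{defi}
Boundary data are two probability measures $\mu=p\,\sigma$ on $\Gamma^*$ and $\nu=q\,\sigma$ on $\Gamma$. They are causal if
\begin{equation}\label{causal}
\mu(\overline O)<\nu(\overline O)\quad\text{for every proper future set }O.
\end{equation}
\end{defi}

No path starts on a ceiling or ends on a floor. Hence absolutely continuous entrance and exit laws are always boundary data. Our main result is the following.

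\begin{teo}\label{main}
Let $D$ satisfy Assumption \ref{A}, let $V$ be smooth, and let $(\mu,\nu)$ be boundary data.
\begin{itemize}
\item[1)] There is a Bernstein diffusion in $D$ with entrance law $\mu$ and exit law $\nu$ if and only if $\mu$ and $\nu$ are mutually singular and causal.
\item[2)] In that case, for every $c\in H^1(D,\R)$ there is exactly one such diffusion of class $c$.
\end{itemize}
\end{teo}

The proof is completed in Section 6. We first put Definition \ref{def} in a time-symmetric form.

Since $D$ is Lipschitz, $\overline D$ is a retract of one of its neighbourhoods and the inclusion $D\subset\overline D$ is a homotopy equivalence. Every class is therefore represented by a smooth form $\theta=\theta_0\,dt+\vartheta\cdot dx$ which is closed in a neighbourhood of $\overline D$. We fix such a form. Cutting off away from $\overline D$, we may assume that $\theta$ and $V$ have compact support. For a path in $\overline D$, put
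\[
M_{s,u}=\exp\frac1\hbar\Big(\int_{\bar Z|[s,u]}\theta-\int_s^uV(\bar Z_t)\,dt\Big),
\]
where $\theta$ is integrated by means of local primitives. We write $M$ when the interval is the whole life of the path. Let
\[
L=\partial_t+\frac\hbar2\Delta+\vartheta\cdot\nabla+v,\qquad
\hbar v=\theta_0+\frac12|\vartheta|^2+\frac\hbar2\nabla\cdot\vartheta-V,
\]
and let $L^*$ be the formal adjoint of $L$. When $\theta=0$, the equations $L\eta=0$ and $L^*\eta^*=0$ are Schr\"odinger's two heat equations.

We denote by $W_z$ (resp., $W_z^*$) the law of Brownian motion of variance $\hbar$ run forward (resp., backward) from $z$ until it reaches $\partial D$. Square brackets denote integrals. Along a Brownian path, It\^o's formula gives
\begin{equation}\label{M}
M_{s,u}=\exp\Big(\frac1\hbar\int_s^u\vartheta\cdot dZ-\frac1{2\hbar}\int_s^u|\vartheta|^2dt+\int_s^uv\,dt\Big).
\end{equation}
The right-hand side also makes sense outside $\overline D$. By Doob's inequality, its supremum over $s\le u$ in a bounded interval has moments of all orders, uniformly in the starting point.

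\begin{prop}\label{sym}
A probability $P$ on $\Omega$ is a Bernstein diffusion of class $[\theta]$ if and only if there are smooth positive solutions of $L\eta=0$ and $L^*\eta^*=0$ in $D$ such that
\begin{equation}\label{star}
P[\Psi;\Omega_{s,u}]=\int_{\{x:(s,x)\in D\}}\eta^*(s,x)\,
W_{(s,x)}\big[M_{s,u}\,\eta(\bar Z_u)\,\Psi;\,u<\tau\big]\,dx
\end{equation}
for all $s\le u$ and all measurable functions $\Psi\ge0$ of $Z|_{[s,u]}$.
\end{prop}

\begin{proof}
For a smooth $\eta>0$, the identity $\omega=\theta+\hbar\,d\log\eta$ is equivalent to the two equations $B=\vartheta+\hbar\nabla\log\eta$ and $L\eta=0$. When it holds, Girsanov's theorem, applied on compact subsets of $D$, gives for $z=(s,x)$
\begin{equation}\label{gir}
P_z[\Psi;u<\tau]=\frac1{\eta(z)}W_z\big[M_{s,u}\,\eta(\bar Z_u)\,\Psi;\,u<\tau\big].
\end{equation}

Let $P$ be a Bernstein diffusion of class $[\theta]$, so that such an $\eta$ exists. The generator of \eqref{sde} is ${\cal L}\chi=\eta^{-1}L(\eta\chi)$. Let $\chi\in C_c^\infty(D)$, and let $s_j$ be the first point of $2^{-j}\mathbb Z$ strictly after $\tau^*$. The event $\{s_j=s<\tau\}$ belongs to ${\cal P}_s$, so (a) and Dynkin's formula give
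\[
P\Big[\int_{s_j}^\tau{\cal L}\chi(\bar Z_t)\,dt;\ s_j<\tau\Big]
=-P\big[\chi(\bar Z_{s_j});\ s_j<\tau\big].
\]
The right-hand side tends to $0$ as $j\to\infty$. Thus the mean occupation measure of $\bar Z$, divided by $\eta$, is a distributional solution $\eta^*$ of $L^*\eta^*=0$. It is smooth by hypoellipticity. If it vanished at a point, it would vanish on an open set by the strong maximum principle, contrary to (c). By continuity of the paths, $\rho=\eta\eta^*$ is the density of $Z_s$ on $\Omega_{s,s}$ for every $s$. Now (a) and \eqref{gir} give \eqref{star}.

Conversely, assume \eqref{star} and put $B=\vartheta+\hbar\nabla\log\eta$. Then $\omega=\theta+\hbar\,d\log\eta$ is closed, which is (b). For $r\le s\le u$, the Markov property of Brownian motion factorizes \eqref{star} on $[r,u]$ into \eqref{star} on $[r,s]$ and \eqref{gir} on $[s,u]$. This gives (a). Finally, (c) holds because $\eta\eta^*>0$.
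\end{proof}

Formula \eqref{star} contains Bernstein's two-sided Markov property. It is also symmetric in time, because Brownian motion is reversible for Lebesgue measure. So $Z$ solves, in the filtration ${\cal F}_t$, the backward equation
\[
d_*Z_t=B_*(t,Z_t)\,d_*t+\hbar^{1/2}d_*W_t^*,\qquad B_*=B-\hbar\nabla\log\rho,
\]
and every statement about exits has a counterpart about entrances.

\section{Causal order and Brownian excursions}

A \emph{box} at a point of $D\cup\Gamma^*\cup\Gamma$ is a small open cube around it, in the coordinates $(t,x)$ or, at a wall point, $(t,x',x_n-\varphi)$. If two points of $\overline D$ lie in one box and $t(z)<t(w)$, then $z\prec w$. Consequently, a future set meets a box $N$ in a set of the form
\begin{equation}\label{box}
D\cap N\cap\{t>t_0\}.
\end{equation}

\begin{lemma}\label{order}
\begin{itemize}
\item[i)] The relation $\prec$ is open in $(D\cup\Gamma^*)\times(D\cup\Gamma)$. If $O$ is a future set, a path with $\xi^*\in\Gamma^*\cap\overline O$ stays in $O$ during $(\tau^*,\tau)$.
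\item[ii)] Let $A\subset\Gamma^*$ be Borel with $\sigma(A)>0$. Then
\[
O_A=\{z\in D:\ \sigma(a\in A:a\prec z)>0\}
\]
is a nonempty future set, and almost every point of $A$ lies in $\overline{O_A}$. Almost every $e\in\Gamma\cap\overline{O_A}$ satisfies $\sigma(a\in A:a\prec e)>0$.
\item[iii)] Causality is preserved when time is reversed and $\mu$, $\nu$ are exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
i) A causal curve can be rerouted inside boxes at its two ends, which gives openness. If $\xi^*\in\Gamma^*\cap\overline O$ and $\tau^*<t<\tau$, openness provides $z\in O$ with $z\prec\bar Z_t$.

ii) Remove from $A$ the null set of points outside the support of $\sigma|_A$. By i), a point of $D\cup\Gamma$ preceded by one point of $A$ is then preceded by a subset of $A$ of positive measure. So $O_A$ is the set of points of $D$ preceded by some point of $A$. This is a future set whose closure contains $A$. Cover $\Gamma$ by countably many boxes and use \eqref{box}. A point $e\in\Gamma\cap\overline{O_A}$ has $t(e)\ge t_0$, and equality can occur only on a time slice of a wall, which is null. If $t(e)>t_0$, then $e$ is preceded by a point of $O_A$, hence by a point of $A$.

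iii) Let $O'$ be a proper past set. By i), $O=D\setminus\overline{O'}$ is a future set. It contains the future of any point of $D\setminus O'$, so it is proper. In a box the two sets are $\{t<t_0\}$ and $\{t>t_0\}$. Hence $\overline O$ and $\overline{O'}$ partition $\partial D$ up to a null set, and \eqref{causal} gives $\nu(\overline{O'})<\mu(\overline{O'})$.
\end{proof}

From now on, the letters $f$ and $g$ denote finite nonnegative Borel functions on $\partial D$ that vanish outside $\Gamma^*$ and $\Gamma$, respectively. Define $G$ by
\[
\int_DG(z,w)\chi(w)\,dw=W_z\Big[\int_{t(z)}^\tau M_{t(z),t}\,\chi(\bar Z_t)\,dt\Big].
\]
By \eqref{M}, $G$ is the Dirichlet Green function of $L$ in $D$. The next lemma uses the classical local theory of parabolic equations with smooth coefficients: Schauder estimates up to a smooth lateral boundary, Harnack's inequality, the strong maximum principle and Hopf's lemma (see Lieberman \cite{Lie}).

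\begin{lemma}\label{kernel}
For every $z\in D$ there is a continuous function $K(z,\cdot)\geq 0$ on $\Gamma$ with
\[
Kg(z):=\int K(z,e)g(e)\,\sigma(de)=W_z[M\,g(\xi)]\quad\text{for all }g.
\]
It has the following properties.
\begin{itemize}
\item[i)] $K(z,e)>0$ if and only if $z\prec e$. For $w\in D\setminus\{z\}$, $G(z,w)>0$ if and only if $z\prec w$.
\item[ii)] If $z'\prec e\in\Gamma$, then $G(z,w)/G(z',w)\to K(z,e)/K(z',e)$ as $w\to e$.
\item[iii)] Near a wall point there is $c_0>0$ such that, for small $r>0$ and $z=(t,x',\varphi(t,x')+r)$, we have $K(z,e)\ge c_0r^{-n-1}$ at the wall points $e$ lying over $(t+r^2,t+2r^2)\times\{y':|y'-x'|<r\}$.
\item[iv)] If $Kg$ is finite on a dense subset of an open set, it is a smooth solution of $L\eta=0$ in that set.
\end{itemize}
\end{lemma}

\begin{proof}
The function $G(z,\cdot)$ solves $L^*G=0$ in $D\setminus\{z\}$. It is dominated by the fundamental solution in the whole space, so it is bounded outside any neighbourhood of $z$. Wall points are regular for backward Brownian motion. Hence $G(z,\cdot)$ tends to zero on the walls, and it is smooth up to them by the Schauder estimates. Adding to $D$ a box at a ceiling point does not change $G$ below that ceiling, so $G(z,\cdot)$ is also smooth up to the ceilings.

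For a smooth $\chi$ supported in a box at a point of $\Gamma$, away from $z$, Dynkin's formula gives $W_z[M\chi(\xi)]=\int_DG(z,w)L\chi(w)\,dw$. An integration by parts shows that $K=G$ on ceilings and $K=\frac\hbar2|\mathsf n_x|\,|\nabla G|$ on walls, where $(\mathsf n_t,\mathsf n_x)$ is the outer unit normal.

If $z\prec w$, then $G(z,w)>0$ by the support theorem and the strong maximum principle. If $z\prec e$, then $K(z,e)>0$, by the same principle on a ceiling and by Hopf's lemma on a wall. If a point is not preceded by $z$, then $G(z,\cdot)$ vanishes at all earlier points of a box around it. This proves i). Near a wall, $G(z,\cdot)$ is the product of $x_n-\varphi$ and a smooth function, which proves ii).

For iii), apply the parabolic dilation of ratio $1/r$ about the wall point under $z$. On bounded sets, the dilated walls and coefficients are bounded in every $C^k$ norm, uniformly in $r$ and $z$. Harnack's inequality and Hopf's barrier then bound the dilated kernel below by a constant. Surface measure on the wall scales like $r^{n+1}$.

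For iv), the functions $K(g\wedge j)$ are bounded and have the mean value property for $L$, so they are smooth solutions. They increase to $Kg$, and Harnack's inequality bounds them locally.
\end{proof}

We write $K^*$ for the backward kernel, so that $K^*f(z)=W_z^*[Mf(\xi^*)]$.

Consider Brownian motion indexed by $\R$, with Lebesgue measure as its marginal at each time. Each path has countably many excursions in $D$, and these are elements of $\Omega$. We define $R^\theta[\Psi]$ as the integral of the sum of $M\Psi$ over these excursions. By the Markov property, the restriction of $R^\theta$ to $\Omega_{t,t}$ is
\begin{equation}\label{slice}
\int_{\{x:(t,x)\in D\}}M\,\big(W^*_{(t,x)}\otimes W_{(t,x)}\big)\,dx .
\end{equation}
It follows that
\begin{equation}\label{fgstar}
f(\xi^*)g(\xi)R^\theta\ \text{ satisfies \eqref{star} with }\ \eta=Kg,\quad\eta^*=K^*f .
\end{equation}
Integrating \eqref{slice} in $t$, we find that under $R^\theta$ the pair $(\xi^*,\xi)$ has on $\Gamma^*\times\Gamma$ the density
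\begin{equation}\label{k}
k(a,e)=\frac{\mathbf 1_{\{t(a)<t(e)\}}}{t(e)-t(a)}\int_DK^*(z,a)K(z,e)\,dz .
\end{equation}
By Lemmas \ref{order} and \ref{kernel}, $k(a,e)>0$ if and only if $a\prec e$. Let $\diam$ denote the diameter of the graph of a path.

\begin{lemma}\label{mass}
\begin{itemize}
\item[i)] $R^\theta[\tau-\tau^*]<\infty$, and $R^\theta(\diam\ge\delta)<\infty$ for every $\delta>0$.
\item[ii)] If $E$ is a Borel set of wall points and $\sigma(E)>0$, then
\[
R^\theta(\xi^*\in E,\ \xi\in E)=\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}
i) By \eqref{slice}, $R^\theta[\tau-\tau^*]=\int_DW_z^*[M]\,W_z[M]\,dz<\infty$. Let $I$ be a compact interval containing $t(\overline D)$, and start a Brownian motion from $x$ at the beginning of $I$. The largest number of disjoint open subintervals of $I$ on which its graph has diameter at least $\delta$ has moments of all orders. So does $\sup M_{s,u}$, uniformly in $x$. The probability of visiting $D$ has Gaussian decay in $x$. H\"older's inequality and an integration in $x$ give the second assertion.

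ii) We may assume that $E$ lies in one box, and we identify it with a set of points $y=(t,x')$. Almost every $y\in E$ is a density point of $E$ for parabolic cubes. Let $z=(y,\varphi(y)+r)$. By Lemma \ref{kernel} iii) and its backward version, there is $c_1>0$ such that, for such $y$ and all $r$ less than some $r(y)>0$,
\[
\int_{E\cap\{t(e)<t+2r^2\}}K(z,e)\,\sigma(de)\ge c_1,\qquad
\int_{E\cap\{t(a)>t-2r^2\}}K^*(z,a)\,\sigma(da)\ge c_1 .
\]
Since $dz=dy\,dr$, formula \eqref{k} gives
\[
R^\theta(\xi^*\in E,\ \xi\in E)\ge\int_Edy\int_0^{r(y)}\frac{c_1^2}{4r^2}\,dr=\infty .\qedhere
\]
\end{proof}

\section{Product form and necessary conditions}

Definition \ref{def} places no restriction on the drift near $\partial D$. The next result shows that the two laws control its behaviour there.

\begin{prop}\label{rep}
Let $P$ be a Bernstein diffusion of class $[\theta]$ whose entrance and exit laws are absolutely continuous. Then $P=f(\xi^*)g(\xi)R^\theta$ for some $f$ and $g$.
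\end{prop}

\begin{proof}
Let $\eta,\eta^*$ be given by Proposition \ref{sym}, and let $\nu$ be the exit law. We split the proof into three steps.

\medskip
\textbf{(i) The exit law from a point.}
By (a) and the positivity of $\rho$, there is a set $D'\subset D$ of full measure such that, for $z\in D'$, the path converges $P_z$-a.s.\ to a point $\xi\in\Gamma$. Let $\nu_z$ be its law. For the same reason,
\begin{equation}\label{null}
\nu(E)=0\quad\text{implies}\quad\nu_z(E)=0\ \text{ for almost every }z .
\end{equation}
Put $\gamma_\epsilon(w)=\epsilon^{-1}\eta(w)P_w(\tau<t(w)+\epsilon)$. For $z\in D'$ and $\chi$ continuous on $\overline D$, the Markov property and \eqref{gir} give
\begin{align}
\eta(z)\int\chi\,d\nu_z
&=\lim_{\epsilon\to0}\frac{\eta(z)}\epsilon\,
P_z\Big[\int_{t(z)}^\tau\chi(\bar Z_t)\mathbf 1_{\{\tau<t+\epsilon\}}\,dt\Big]\nonumber\\
&=\lim_{\epsilon\to0}\int_D\chi(w)\,G(z,w)\,\gamma_\epsilon(w)\,dw .\label{last}
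\end{align}
The function $\gamma_\epsilon$ does not depend on $z$.

\medskip
\textbf{(ii) The boundary function.}
Let $z,z'\in D'$ and $\Gamma_{z'}=\{e\in\Gamma:z'\prec e\}$. Let $\chi$ be continuous and supported in a small box at a point of $\Gamma_{z'}$. By Lemma \ref{kernel} ii), the function $\chi\,G(z,\cdot)/G(z',\cdot)$ extends continuously to $\overline D$. Apply \eqref{last} at $z'$ to this function, and at $z$ to $\chi$. The right-hand sides coincide, so
\[
\eta(z)\,\nu_z=\frac{K(z,\cdot)}{K(z',\cdot)}\,\eta(z')\,\nu_{z'}\quad\text{on }\Gamma_{z'} .
\]
The open sets $\Gamma_{z'}$ cover $\Gamma$ when $z'$ runs over any dense subset of $D$. The measures $\eta(z')\nu_{z'}/K(z',\cdot)$ therefore patch into a locally finite measure $\gamma$ on $\Gamma$, and $\eta(z)\nu_z=K(z,\cdot)\gamma$ for all $z\in D'$.

If $\sigma(E)=0$, then \eqref{null} gives $\gamma(E\cap\Gamma_z)=0$ for a countable dense set of points $z$. Hence $\gamma=g\,\sigma$ for some $g$. Taking total masses, we obtain $\eta=Kg$ almost everywhere. By time symmetry, $\eta^*=K^*f$ almost everywhere for some $f$.

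\medskip
\textbf{(iii) Identification.}
By \eqref{star} and \eqref{fgstar}, the measures $P$ and $f(\xi^*)g(\xi)R^\theta$ agree on the events $\{Z_{t_1}\in A_1,\dots,Z_{t_l}\in A_l\}$, where the $A_i\subset\R^n$ are Borel and the times belong to a suitable countable dense set. These events form a generating $\pi$-system, and countably many of them cover $\Omega$. So the two measures are equal.
\end{proof}

\begin{prop}\label{nec}
Let $P=f(\xi^*)g(\xi)R^\theta$ be a probability, with entrance and exit laws $\mu$ and $\nu$.
\begin{itemize}
\item[1)] We have $fg=0$ $\sigma$-a.e., and $(\mu,\nu)$ are mutually singular boundary data.
\item[2)] $P$ is a Bernstein diffusion if and only if $(\mu,\nu)$ is causal. Its class is then $[\theta]$.
\end{itemize}
\end{prop}

\begin{proof}
1) By \eqref{k}, the laws are absolutely continuous. They are carried by $\{f>0\}$ and $\{g>0\}$. If $\sigma(fg>0)>0$, then $f$ and $g$ are bounded below by a positive constant on a set of wall points of positive measure. Lemma \ref{mass} ii) would give $P(\Omega)=\infty$.

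2) Let $P$ be a Bernstein diffusion and $O$ a proper future set. By Lemma \ref{order} i),
\begin{equation}\label{flux}
\nu(\overline O)-\mu(\overline O)=P(\xi^*\notin\overline O,\ \xi\in\overline O).
\end{equation}
Since $D$ is connected, $O$ has a boundary point $z_0\in D$. In a box at $z_0$ we have $O=\{t>t(z_0)\}$. By \eqref{star}, the path is in this box at time $t(z_0)$ with positive probability. Such a path ends in $\overline O$. It is not contained in $O$, so it does not start in $\overline O$. Hence \eqref{flux} is positive.

Conversely, let $(\mu,\nu)$ be causal, and put $\eta=Kg$, $\eta^*=K^*f$. Then $\{\eta^*>0\}=O_A$ with $A=\{f>0\}$, and $\mu(\overline{O_A})=1$ by Lemma \ref{order} ii). So $O_A$ is not proper, which means that $\eta^*>0$ in $D$. By Lemma \ref{order} iii), also $\eta>0$ in $D$. Since $\int_D\eta\eta^*\,dz=P[\tau-\tau^*]<\infty$, both functions are finite almost everywhere. They are smooth solutions by Lemma \ref{kernel} iv). We conclude with \eqref{fgstar} and Proposition \ref{sym}.
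\end{proof}

We can now make the link with \cite{COZ}. For $\theta=0$, the functions $U=-\hbar\log\eta$ and $U^*=-\hbar\log\eta^*$ solve in $D$ the two adjoint Hamilton--Jacobi--Bellman equations of that paper, with $B=-\nabla U$ and $B_*=\nabla U^*$. The boundary costs are $S=-\hbar\log g$ and $S^*=-\hbar\log f$, and Proposition \ref{nec} shows that
\[
S+S^*=+\infty\quad\text{at almost every wall point.}
\]
Two costs that are both finite on a wall still describe the motion given its present position. They do not define a probability on paths from boundary to boundary.

\section{Uniqueness within a class}

\begin{prop}\label{uniq}
Let $R$ be any measure on $\Omega$. Two probabilities $P=f(\xi^*)g(\xi)R$ and $P'=f'(\xi^*)g'(\xi)R$ with the same entrance law and the same exit law are equal. Consequently, given boundary data belong to at most one Bernstein diffusion in each class.
\end{prop}

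\begin{proof}
Both $f$ and $f'$ are positive almost everywhere for the common entrance law, and likewise $g$ and $g'$ for the exit law. Hence $P'=(X/Y)\,P$, where
\[
X=(f'/f)(\xi^*),\qquad Y=(g/g')(\xi).
\]
Let $\ell(r)=r/(1+r)$. The bounded variables $\ell(X)$ and $\ell(Y)$ each have the same mean under $P$ and $P'$. Therefore
\[
P\big[(X/Y-1)\,(\ell(X)-\ell(Y))\big]=0 .
\]
The integrand is positive unless $X=Y$, so $P'=P$. The last assertion follows from Proposition \ref{rep}.
\end{proof}

\section{Existence and annihilation of the common mass}

By Lemma \ref{mass}, the infinite mass of $R^\theta$ comes from small excursions. Suppose that an excursion is recorded only if an independent Poisson clock of rate $1/\epsilon$ rings during its life. The recorded excursions have intensity
\[
R^\theta_\epsilon=\big(1-e^{-(\tau-\tau^*)/\epsilon}\big)R^\theta .
\]
This measure is finite by Lemma \ref{mass} i), and it increases to $R^\theta_0:=R^\theta$ as $\epsilon\downarrow0$. We write $k_\epsilon$ for its endpoint density on $\Gamma^*\times\Gamma$.

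\begin{teo}\label{ann}
Under Assumption \ref{A}, let $(\mu,\nu)$ be causal boundary data, not necessarily mutually singular. Let $m>0$ be the total mass of $(\mu-\nu)^+$.
\begin{itemize}
\item[1)] For each $\epsilon>0$, exactly one probability $P^\epsilon$ of the form $f(\xi^*)g(\xi)R^\theta_\epsilon$ has entrance law $\mu$ and exit law $\nu$.
\item[2)] There is a Bernstein diffusion $P$ of class $[\theta]$ with entrance law $(\mu-\nu)^+/m$ and exit law $(\mu-\nu)^-/m$. For every $\delta>0$ and every measurable $\Lambda\subset\{\diam\ge\delta\}$,
\[
\lim_{\epsilon\to0}P^\epsilon(\Lambda)=m\,P(\Lambda).
\]
\item[3)] For every Borel set $A\subset\partial D$,
\[
\lim_{\delta\to0}\,\lim_{\epsilon\to0}P^\epsilon(\diam<\delta,\ \xi^*\in A)=(\mu\wedge\nu)(A).
\]
\end{itemize}
\end{teo}

Here $m>0$ because proper future sets exist, so that \eqref{causal} excludes $\mu=\nu$. The proof rests on the following compactness lemma.

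\begin{lemma}\label{comp}
Let $(\mu,\nu)$ be causal, and let $\epsilon_j>0$ be a nonincreasing sequence with limit $\epsilon\ge0$. Let $Q_j=f_j(\xi^*)g_j(\xi)R^\theta_{\epsilon_j}$ have entrance and exit measures $\mu_j\le\mu$ and $\nu_j\le\nu$. Assume that
\[
\mu_j=\mu\ \text{ on }\{f_j<\alpha_j\},\qquad \nu_j=\nu\ \text{ on }\{g_j<\beta_j\},
\]
where $\alpha_j,\beta_j\in(0,\infty]$ and $\alpha_j\beta_j\to\infty$. Then there are a subsequence and a measure $Q=f(\xi^*)g(\xi)R^\theta_\epsilon$ such that $Q_j(\Omega)\to1$, and $Q_j(\Lambda)\to Q(\Lambda)$ whenever $R^\theta_\epsilon(\Lambda)<\infty$.
\end{lemma}

\begin{proof}
The hypotheses are unchanged if $f_j,\alpha_j$ are divided, and $g_j,\beta_j$ are multiplied, by a constant $l_j>0$. We call this a rescaling. The words ``in measure'' refer to $\mu$ for $f_j$ and to $\nu$ for $g_j$.

\medskip
\textbf{(i) The flow into a future set cannot vanish.}
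Let $O$ be a proper future set. We claim that there is no subsequence along which $f_j$ is bounded in measure outside $\overline O$ while $g_j\to0$ in measure on $\overline O$.

Otherwise, rescaling by a sequence that tends slowly to infinity, we may assume that both tend to zero in measure on these sets. For a compact $C\subset\partial D\setminus\overline O$ and $\kappa>0$,
\begin{align*}
Q_j(\xi^*\notin\overline O,\,\xi\in\overline O)\le{}&
\mu\big(\partial D\setminus(\overline O\cup C)\big)+\mu(C\cap\{f_j>\kappa\})\\
&+\nu(\overline O\cap\{g_j>\kappa\})+\kappa^2R^\theta(\xi^*\in C,\,\xi\in\overline O).
\end{align*}
The last factor is finite by Lemma \ref{mass} i). Let $j\to\infty$, then $\kappa\to0$, and then let $C$ increase. The left-hand side is seen to tend to zero, so
\[
\nu_j(\overline O)\le\mu(\overline O)+o(1),\qquad
\mu_j(\partial D\setminus\overline O)\le\nu(\partial D\setminus\overline O)+o(1).
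\]
Along a further subsequence, either $\beta_j\ge1$ or $\alpha_j\ge1$. In the first case $\nu_j(\overline O)\to\nu(\overline O)$. In the second, $\mu_j(\partial D\setminus\overline O)\to\mu(\partial D\setminus\overline O)$. Both cases give $\nu(\overline O)\le\mu(\overline O)$, contrary to \eqref{causal}.

\medskip
\textbf{(ii) Boundedness in measure.}
The hypotheses imply that $f_j>0$ $\mu$-a.e.\ and $g_j>0$ $\nu$-a.e. We can therefore rescale so that
\[
\int\frac{f_j}{1+f_j}\,d\mu=\int\frac{g_j}{1+g_j}\,d\nu .
\]
By (i), applied to any proper future set, this common value stays away from zero.

Pass to a subsequence such that, for every integer $i\ge1$, the indicators of $\{f_j>i\}$ and $\{g_j>1/i\}$ converge weakly$^*$ in $L^\infty(\sigma)$, to $\lambda_i$ and $\lambda'_i$. Put
\[
A=\{\inf_i\lambda_i>0\}\subset\Gamma^*,\qquad A'=\{\sup_i\lambda_i'>0\}\subset\Gamma .
\]
Then $f_j$ is bounded in measure outside $A$, and $g_j\to0$ in measure outside $A'$. In particular $\nu(A')>0$. Since $Q_j(\Omega)\le1$, $k_{\epsilon_j}\ge k_{\epsilon_1}$ and $k_{\epsilon_1}$ is integrable,
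\[
\iint k_{\epsilon_1}(a,e)\,\lambda_i(a)\,\lambda'_{i'}(e)\,\sigma(da)\sigma(de)\le i'/i .
\]
Here we used that tensor products of weakly$^*$ convergent sequences converge weakly$^*$. Letting $i\to\infty$, we get $k=0$ almost everywhere on $A\times A'$.

Suppose that $\sigma(A)>0$. By Lemma \ref{order} ii), up to null sets, $\overline{O_A}$ contains $A$ and is disjoint from $A'$. Since $\nu(A')>0$, the future set $O_A$ is proper, and this contradicts (i). Hence $f_j$ is bounded in measure. By Lemma \ref{order} iii), the same argument applies to $g_j$ along a further subsequence.

Along one more subsequence, $\alpha_j\to\infty$ or $\beta_j\to\infty$. Since $Q_j(\Omega)$ is at least $\mu(f_j<\alpha_j)$ and at least $\nu(g_j<\beta_j)$, it tends to $1$.

\medskip
\textbf{(iii) The limit.}
We may assume that, for every $i$, the functions $f_j\mathbf 1_{\{f_j\le i\}}$ and $g_j\mathbf 1_{\{g_j\le i\}}$ converge weakly$^*$, to $f^{(i)}$ and $g^{(i)}$. These increase with $i$ to limits $f$ and $g$, for the moment possibly infinite. Let $R^\theta_\epsilon(\Lambda)<\infty$. The endpoint densities of $\mathbf 1_\Lambda R^\theta_{\epsilon_j}$ on $\Gamma^*\times\Gamma$ converge in $L^1$, by monotone convergence. Hence
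\[
Q_j\big(\Lambda,\ f_j(\xi^*)\le i,\ g_j(\xi)\le i\big)\longrightarrow
R^\theta_\epsilon\big[f^{(i)}(\xi^*)g^{(i)}(\xi);\Lambda\big].
\]
The omitted part of $Q_j(\Lambda)$ is at most $\mu(f_j>i)+\nu(g_j>i)$, which is uniformly small for large $i$ by (ii). So $Q_j(\Lambda)\to Q(\Lambda)$, where $Q=f(\xi^*)g(\xi)R^\theta_\epsilon$ and $0\cdot\infty=0$. By Lemma \ref{mass} i), such sets $\Lambda$ exhaust $\Omega$, so $Q(\Omega)\le1$. The infinite values of $f$ and $g$ can then be replaced by $0$ without changing $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ann}]
1) Fix $\epsilon>0$ and an integer $j\geq1$. Consider the system
\[
f(a)=\min\Big\{j,\frac{p(a)}{\int k_\epsilon(a,e)g(e)\,\sigma(de)}\Big\},\qquad
g(e)=\min\Big\{j,\frac{q(e)}{\int k_\epsilon(a,e)f(a)\,\sigma(da)}\Big\},
\]
with $f=0$ where $p=0$ and $g=0$ where $q=0$. Start from $f=j\mathbf 1_{\{p>0\}}$ and apply the two formulas in turn. Each reverses order, so the successive $f$ decrease and the successive $g$ increase. Since $k_\epsilon$ is integrable, their limits $f_j,g_j$ solve the system almost everywhere, by dominated convergence.

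The hypotheses of Lemma \ref{comp} hold with $\epsilon_j=\epsilon$ and $\alpha_j=\beta_j=j$. As $R^\theta_\epsilon$ is finite, the limit $Q$ is a probability. Its entrance and exit laws are dominated by $\mu$ and $\nu$, hence equal to them. Uniqueness follows from Proposition \ref{uniq}.

2) Let $\epsilon_j\downarrow0$. Apply Lemma \ref{comp} to $Q_j=P^{\epsilon_j}$, with $\alpha_j=\beta_j=\infty$. We obtain a subsequence and a finite measure $Q=f(\xi^*)g(\xi)R^\theta$, with entrance and exit measures $\mu_Q$ and $\nu_Q$. Let $\chi$ be continuous on $\partial D$. For all $j$,
\[
\int\chi\,d(\mu-\nu)=Q_j[\chi(\xi^*)-\chi(\xi)].
\]
On $\{\diam\ge\delta\}$ the integral converges to the corresponding integral for $Q$. On $\{\diam<\delta\}$ the integrand is bounded by the modulus of continuity of $\chi$ at $\delta$. Therefore
\[
\mu_Q-\nu_Q=\mu-\nu .
\]
In particular $Q\ne0$. By Proposition \ref{nec} 1), $\mu_Q$ and $\nu_Q$ are mutually singular. Thus $\mu_Q=(\mu-\nu)^+$ and $\nu_Q=(\mu-\nu)^-$.

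Condition \eqref{causal} involves only the difference of the two laws. So the laws of $P=Q/m$ are causal, and $P$ is a Bernstein diffusion of class $[\theta]$ by Proposition \ref{nec} 2). By Proposition \ref{uniq} it does not depend on the subsequence, and the whole family converges.

3) The inner limit is $\mu(A)-mP(\diam\ge\delta,\ \xi^*\in A)$. As $\delta\to0$, this tends to $\mu(A)-(\mu-\nu)^+(A)=(\mu\wedge\nu)(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The two conditions are necessary by Propositions \ref{rep} and \ref{nec}. If they hold, then $(\mu-\nu)^+=\mu$ and $(\mu-\nu)^-=\nu$. Theorem \ref{ann} 2) gives a solution in every class, and Proposition \ref{uniq} shows that it is the only one in that class.
\end{proof}

\section{Characterization of the Markovian laws with Brownian bridges}

In this section $K$, $K^*$, $G$ and $M$ are those of the form $\theta=0$. Thus $R^0$ is the excursion measure with the Feynman--Kac weight of $V$. We say that a probability $P$ has \emph{Brownian bridges} if
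\[
P=\Phi(\xi^*,\xi)\,R^0
\]
for a Borel function $\Phi$ vanishing outside $\Gamma^*\times\Gamma$. These are the space-time versions of the processes of \cite{Ber,Jam} whose joint endpoint law has a density. By \eqref{slice}, the density of $P$ at $z\in D$ is
\[
\rho(z)=\iint K^*(z,a)\,\Phi(a,e)\,K(z,e)\,\sigma(da)\sigma(de).
\]
We call $P$ \emph{positive} if $\rho(z)>0$ for every $z\in D$. We call it \emph{Markovian} if, for every $t$, the fields ${\cal P}_t$ and ${\cal F}_t$ are independent given $Z_t$ on $\Omega_{t,t}$.

A \emph{causal loop} is a loop formed by two causal curves with the same two ends in $D$. Let ${\cal H}(D)\subset H^1(D,\R)$ be the space of classes that vanish on all causal loops.

\begin{teo}\label{jam}
Under Assumption \ref{A}, the positive Markovian laws with Brownian bridges are exactly the Bernstein diffusions whose entrance and exit laws are absolutely continuous and whose class lies in ${\cal H}(D)$. For mutually singular causal boundary data, they are therefore in one-to-one correspondence with ${\cal H}(D)$. Uniqueness holds if and only if the causal loops span $H_1(D,\R)$.
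\end{teo}

\begin{proof}
By Theorem \ref{main}, only the first assertion needs a proof.

\medskip
\textbf{(i) Classes in ${\cal H}(D)$ give Brownian bridges.}
Let $P=f(\xi^*)g(\xi)R^\theta$ be a Bernstein diffusion with $[\theta]\in{\cal H}(D)$. Two paths from $a\in\Gamma^*$ to $e\in\Gamma$ can be rerouted inside boxes at $a$ and $e$ so that they share an initial piece and a final piece. This does not change $\int\theta$, and what remains is a causal loop. Hence $\int\theta$ is a continuous function of $(a,e)$, and $P$ has Brownian bridges. It is Markovian by (a). It is positive because, as shown in the proof of Proposition \ref{nec}, both factors of its density are positive at every point.

\medskip
\textbf{(ii) Markovian laws are Bernstein diffusions.}
Let $P=\Phi R^0$ be positive and Markovian. Put $\Gamma_z^*=\{a\in\Gamma^*:a\prec z\}$ and $\Gamma_z=\{e\in\Gamma:z\prec e\}$. Call $z$ \emph{good} if $\rho(z)<\infty$ and
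\[
\Phi(a,e)=f_z(a)g_z(e)\quad\text{a.e.\ on }\Gamma_z^*\times\Gamma_z
\]
for some $f_z,g_z$. By \eqref{slice} and the Markov property, almost every point of each time section is good. Given ${\cal P}_t$ and $\bar Z_t=z$, the law of the future is
\[
Q_z=\frac{M\,g_z(\xi)}{\eta_z(z)}\,W_z,\qquad\text{where }\eta_z=Kg_z .
\]
We have $\int G(z,w)\eta_z(w)\,dw=W_z[(\tau-t(z))Mg_z(\xi)]<\infty$. By Lemma \ref{kernel}, $\eta_z$ is a smooth solution of $L\eta=0$ in the future of $z$. Thus $Q_z$ is a Doob transform. After its starting time it stays in the open set
\[
N_z=\{w\in D:\ z\prec w,\ \eta_z(w)>0\},
\]
where its drift is $\hbar\nabla\log\eta_z$.

The sets $N_z$ cover $D$. Indeed, for $z_0\in D$, the set $\Gamma^*_{z_0}$ is a countable union of sets $\Gamma_z^*$ with $z$ good and $z\prec z_0$. Since $\rho(z_0)>0$, one of these has $\Phi\not\equiv0$ on $\Gamma_z^*\times\Gamma_{z_0}$, and then $z_0\in N_z$.

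If $w\in N_z$ is good, the products $f_z\otimes g_z$ and $f_w\otimes g_w$ agree on $\Gamma_z^*\times\Gamma_w$ and are not null there. So $\eta_z$ is a constant multiple of $\eta_w$ in the future of $w$. Given $z_0\in N_z\cap N_{z'}$, choose a good $w\prec z_0$ in this intersection. We see that $\eta_z$ and $\eta_{z'}$ are proportional near $z_0$. The local drifts therefore define one smooth field $B$ on $D$. It satisfies (a) and (b) of Definition \ref{def}, and (c) holds because $\rho>0$. The entrance and exit laws are absolutely continuous by \eqref{k}.

\medskip
\textbf{(iii) Their class lies in ${\cal H}(D)$.}
Let $[\theta]$ be the class of the law $P$ of (ii). By Proposition \ref{rep}, $\Phi R^0=f(\xi^*)g(\xi)R^\theta$. So the integral of $\theta$ along the path is $P$-a.s.\ a function of $(\xi^*,\xi)$.

Suppose that $\theta$ has different integrals along two causal curves from $z$ to $w$, and put $s=t(z)$, $u=t(w)$. By \eqref{star}, $(\bar Z_s,\bar Z_u)$ is close to $(z,w)$ with positive probability. Given ${\cal P}_s$ and ${\cal F}_u$, the law of $Z|_{[s,u]}$ is then equivalent to that of a Brownian bridge conditioned to stay in $D$. It follows each of the two curves closely with positive probability. So ${\cal P}_s$ and ${\cal F}_u$ do not determine $\int\theta$, although they determine $(\xi^*,\xi)$. This is a contradiction.
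\end{proof}

\section{Examples}

\subsection{Particles at rest}

Every domain satisfying Assumption \ref{A} carries data to which Theorem \ref{main} applies. Consider the maximal segments of $D$ parallel to the time axis, counted with the measure $dx$. By the area formula, their entrance and exit measures are $(\mathsf n_t)^-\sigma$ and $(\mathsf n_t)^+\sigma$. These are mutually singular. After normalization they are causal, by the argument following \eqref{flux}, since a positive measure of segments crosses any box in $D$.

\subsection{A wall used in both directions}

Let $n=1$ and $D=(-T/2,T/2)\times(0,1)$. Let $\mu$ and $\nu$ be carried by the wall $x=0$, with densities
\[
p(t)=\frac{T-2t}{T^2},\qquad q(t)=\frac{T+2t}{T^2}.
\]
The proper future sets are $O=D\cap\{t>s\}$ with $|s|<T/2$, and
\[
\nu(\overline O)-\mu(\overline O)=\frac12-\frac{2s^2}{T^2}>0 .
\]
The data are smooth and causal, but they overlap. So no Bernstein diffusion has these laws, whatever $V$ and $\hbar$ may be.

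In Theorem \ref{ann} we have $m=1/2$. As $\epsilon\to0$, half of the particles leave where and when they enter. The others converge to the unique Bernstein diffusion that enters before time $0$ and leaves after time $0$, in both cases with density $8|t|/T^2$.

\subsection{A round annulus and a bent one}

Let $n=1$ and $D=\{1<t^2+x^2<4\}$. Then $H^1(D,\R)=\R$, so mutually singular causal data belong to a one-parameter family of Bernstein diffusions. The parameter weights the passages on one side of the hole against those on the other. These two passages form a causal loop. Hence ${\cal H}(D)=0$, and only one member of the family has Brownian bridges.

Now bend the annulus. For small $\kappa>0$, let $D$ be the set of points
\[
x=r\cos\psi,\qquad t=r\sin\psi+r^2\cos^2\psi,\qquad |r-1|<\kappa .
\]
In $D$ we have $|t-b(\psi)|\le4\kappa$, where $b(\psi)=\sin\psi+\cos^2\psi$. The function $b$ is alternately strictly increasing and strictly decreasing on four arcs, each of length at most $2\pi/3$. By compactness, there is $d>0$ such that every oriented arc of length $\pi$ contains two successive points between which $b$ drops by at least $d$. Along a causal curve, $b$ cannot drop by more than $8\kappa$. If $8\kappa<d$, the angle therefore changes by less than $\pi$ along every causal curve, and every causal loop has winding number zero.

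So ${\cal H}(D)=H^1(D,\R)=\R$. By Theorem \ref{jam}, each pair of mutually singular causal data belongs to a one-parameter family of distinct Markov processes, all with the same Brownian bridges. Jamison's uniqueness theorem thus fails in a planar domain with analytic boundary.

\begin{thebibliography}{99}

\bibitem{AC} B.~Acciaio and U.~\c{C}etin. Schr\"odinger's problem with constraints. arXiv:2605.05904, 2026.

\bibitem{Ana} N.~Anantharaman. On the zero-temperature or vanishing viscosity limit for certain Markov processes arising from Lagrangian dynamics. \emph{J. Eur. Math. Soc.}, 6:207--276, 2004.

\bibitem{Ber} S.~Bernstein. Sur les liaisons entre les grandeurs al\'eatoires. In \emph{Verhandlungen des Internationalen Mathematiker-Kongresses, Z\"urich}, vol.~1, pages 288--309, 1932.

\bibitem{Beu} A.~Beurling. An automorphism of product measures. \emph{Ann. of Math.}, 72:189--200, 1960.

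\bibitem{CGP} Y.~Chen, T.~T.~Georgiou and M.~Pavon. The most likely evolution of diffusing and vanishing particles: Schr\"odinger bridges with unbalanced marginals. \emph{SIAM J. Control Optim.}, 60:2016--2039, 2022.

\bibitem{COZ} A.~B.~Cruzeiro, C.~Oliveira and J.-C.~Zambrini. Time-symmetric optimal stochastic control problems in space-time domains. arXiv:2007.02110, 2020.

\bibitem{Doob} J.~L.~Doob. \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer, 1984.

\bibitem{DGKP} S.~Dweik, N.~Ghoussoub, Y.-H.~Kim and A.~Z.~Palmer. Stochastic optimal transport with free end time. arXiv:1909.04814, 2019.

\bibitem{EMG} A.~Eldesoukey, O.~Movilla Miangolarra and T.~T.~Georgiou. An excursion onto Schr\"odinger's bridges: stochastic flows with spatio-temporal marginals. arXiv:2404.07402, 2024.

\bibitem{For} R.~Fortet. R\'esolution d'un syst\`eme d'\'equations de M.~Schr\"odinger. \emph{J. Math. Pures Appl.}, 19:83--105, 1940.

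\bibitem{Jam} B.~Jamison. Reciprocal processes. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 30:65--86, 1974.

\bibitem{Leo} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34:1533--1574, 2014.

\bibitem{LeoF} C.~L\'eonard. Revisiting Fortet's proof of existence of a solution to the Schr\"odinger system. arXiv:1904.13211, 2019.

\bibitem{LRZ} C.~L\'eonard, S.~R{\oe}lly and J.-C.~Zambrini. Reciprocal processes. A measure-theoretical point of view. \emph{Probab. Surv.}, 11:237--269, 2014.

\bibitem{Lie} G.~M.~Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{NW} M.~Nutz and J.~Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. arXiv:2201.10059, 2022.

\bibitem{RS} U.~G.~Rothblum and H.~Schneider. Scalings of matrices which have prespecified row sums and column sums via optimization. \emph{Linear Algebra Appl.}, 114/115:737--764, 1989.

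\bibitem{Sch} E.~Schr\"odinger. Sur la th\'eorie relativiste de l'\'electron et l'interpr\'etation de la m\'ecanique quantique. \emph{Ann. Inst. H. Poincar\'e}, 2:269--310, 1932.

\bibitem{Wal} T.~C.~Wallstrom. Inequivalence between the Schr\"odinger equation and the Madelung hydrodynamic equations. \emph{Phys. Rev. A}, 49:1613--1617, 1994.

\bibitem{Zam86} J.-C.~Zambrini. Variational processes and stochastic versions of mechanics. \emph{J. Math. Phys.}, 27:2307--2330, 1986.

\bibitem{Zam15} J.-C.~Zambrini. The research program of stochastic deformation (with a view toward geometric mechanics). In \emph{Stochastic Analysis: A Series of Lectures}, pages 359--393. Birkh\"auser, 2015.

\end{thebibliography}

\end{document}
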